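\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\real}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\EE}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\bEE}[1]{\mathbb{E}\bigl[#1\bigr]}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\bg}{\overline{g}}
\newcommand{\tW}{\widetilde{W}}
\newcommand{\gen}{\textup{gen}}
\newcommand{\eps}{\varepsilon}

\title{Generalization Bounds for Stochastic Gradient Descent\\
by a Change of Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neu, Dziugaite, Haghifam and Roy bounded the generalization error of stochastic gradient
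descent (SGD) on non-convex losses by the variance and the sensitivity of the gradients along
its path, plus a term measuring flatness at its output. We give a short, self-contained proof
of their theorem that needs no result from information theory. We perturb the iterates as they
do, and then reweight the perturbations so that a single change of variables removes the SGD
path from the calculation. One application of Jensen's inequality gives the bound, under the
original assumptions and with the constant $4$ replaced by $2$.
\end{abstract}

\section{Introduction}
Models trained by stochastic gradient descent (SGD, \citealp{RM51}) often do well on new data
even when the loss is far from convex. The stability analysis of \citet{HRS16} accounts for
this in terms of global Lipschitz and smoothness constants. \citet*{NDHR21} proved a guarantee
that involves only local quantities, measured at the points the algorithm visits. This paper is
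about how little is needed to prove their theorem.

The existing proofs start from the inequality of \citet{RZ16} and \citet{XR17}, which bounds the
generalization error in terms of the mutual information between the data and the output.
\citet*{PJL18} showed how to estimate this information one iteration at a time when the updates
are noisy, and \citeauthor{NDHR21} reached plain SGD by introducing noise that exists only in
the proof. Their argument compares the perturbed path with a second perturbed run of SGD on
independent data. The simplest proof we know of is due to \citet{WM22}, who dispense with the
second run and obtain a sharper bound, but keep the step-by-step analysis of conditional mutual
information. Later work has extended the information-theoretic method to perturbations that
depend on the training process \citep{PZW25,Par26}.

We prove the theorem without estimating any mutual information. The observation behind the
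proof is that dividing by the density of the perturbations turns an expectation over them into a
Lebesgue integral, and a Lebesgue integral is unchanged when its variable is translated by the
SGD path. The whole path, with all of its dependence on the data, thus drops out at once. We
never have to consider the conditional distribution of one perturbed iterate given the earlier
ones, which is where the earlier proofs spend their effort. Tonelli's theorem and Jensen's
inequality are the only other tools.

Several ingredients are borrowed. The perturbed path and the reduction to its last point are
those of \citet{NDHR21}. The numerator of our weight is the path density of noisy gradient
descent on the population loss, a process they use in their Appendix~B to study Langevin
dynamics; related reference processes appear in \citet{NHDKR19}. The weight is a discrete form
of the Girsanov density, which \citet{DVDS24}, among others, apply to algorithms that really are
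noisy. Combining it with Jensen's inequality is the idea behind the easy half of the variational
formula of \citet{BD98}; see also \citet{Leh13}. Deriving a generalization bound from an
exponential moment is standard in PAC-Bayesian analysis \citep{McA99,HD20}. Our contribution is
the short proof assembled from these ideas. We do not claim the inequalities as new: in
particular, the better constant also follows from the results of \citet{WM22}.

\paragraph{Notation.} We write $\norm{\cdot}$ and $\langle\cdot,\cdot\rangle$ for the Euclidean
norm and inner product on $\real^d$, and $\N(u,\Sigma)$ for the Gaussian law with mean $u$ and
covariance $\Sigma$. Sums and products over $t$ run from $1$ to $T-1$. All functions are taken to
be measurable.

\section{Background}
The setting is that of \citet{NDHR21}. The training set $S=(Z_1,\dots,Z_n)$ consists of
independent copies of a random variable $Z$, and the test set $S'$ is a copy of $S$ independent
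of everything else. The loss $\ell(w,z)$ has gradient $g(w,z)$ with respect to $w\in\real^d$, and
$\bg(w)=\EE{g(w,Z)}$ is the population gradient. With $L(w,s)=\frac1n\sum_{i=1}^n\ell(w,z_i)$ and
$F(w,s)=\EE{\ell(w,Z)}-L(w,s)$, the \emph{generalization error} of a random output $W$ is
\[
 \gen(W,S)=\EE{L(W,S')-L(W,S)}=\EE{F(W,S)}.
\]
For some $R>0$, the loss is assumed to be $R$-subgaussian at every $w$, meaning that
$\bEE{e^{y(\ell(w,Z)-\EE{\ell(w,Z)})}}\le e^{R^2y^2/2}$ for all real $y$. Taking $y=-\lambda/n$
and multiplying over the $n$ samples gives
\begin{equation}\label{eq:subg}
 \bEE{e^{\lambda F(w,S)}}\le e^{\lambda^2R^2/(2n)}
 \qquad\text{for every fixed $w\in\real^d$ and $\lambda\in\real$.}
\end{equation}

SGD starts from a possibly random point $W_1$ that is independent of $S$, and computes
\begin{equation}\label{eq:sgd}
 W_{t+1}=W_t-\eta_tG_t,\qquad G_t=\frac1{|J_t|}\sum_{i\in J_t}g(W_t,Z_i).
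\end{equation}
The learning rates $\eta_t>0$ are fixed. The minibatches $J_t\subseteq\{1,\dots,n\}$ may be
random and may reuse a sample any number of times; we assume nothing about how they are chosen.
We call $(S,W_1,J_1,\dots,J_{T-1})$ the \emph{run}. It determines the path $W_1,\dots,W_T$ and
the gradients $G_1,\dots,G_{T-1}$. We take $T\ge2$, since $\gen(W_1,S)=0$.

\section{Generalization-error bounds for SGD}
The theorem involves three quantities introduced by \citet{NDHR21}. In the first two,
$\xi\sim\N(0,\sigma^2I)$.
\begin{itemize}
 \item The \emph{local value sensitivity} is
 $\Delta_\sigma(w,s)=\EE{L(w,s)-L(w+\xi,s)}$.
 \item The \emph{local gradient sensitivity} is
 $\Gamma_\sigma(w)=\bEE{\norm{\bg(w)-\bg(w+\xi)}^2}$.
 \item The \emph{local gradient variance} is
 $V_t(w)=\bEE{\norm{G_t-\bg(w)}^2\bigm|W_t=w}$.
\end{itemize}
As in the original statement, it is understood that $\gen(W_T,S)$ and the term involving $\Delta$
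below are well defined.

\begin{theorem}\label{thm:main}
Let $\sigma_1,\sigma_2,\dots$ be positive numbers and put
$\sigma_{1:t}=\sqrt{\sigma_1^2+\dots+\sigma_{t-1}^2}$. Then
\[
 |\gen(W_T,S)|\le
 \sqrt{\frac{2R^2}{n}\sum_{t=1}^{T-1}\frac{\eta_t^2}{\sigma_t^2}
 \bEE{\Gamma_{\sigma_{1:t}}(W_t)+V_t(W_t)}}
 +\Bigl|\bEE{\Delta_{\sigma_{1:T}}(W_T,S')-\Delta_{\sigma_{1:T}}(W_T,S)}\Bigr|.
\]
\end{theorem}

Theorem~1 of \citet{NDHR21} has $4R^2$ in place of $2R^2$ and one more nonnegative term in the
sum, so it is an immediate consequence. Section~\ref{sec:analysis} contains the entire proof.

\subsection{Comparison with earlier proofs}
Every proof, ours included, begins with the same elementary reduction to a perturbed output
$\tW_T$. To bound $\gen(\tW_T,S)$, both \citet{NDHR21} and \citet{WM22} then use three results:
\begin{enumerate}
 \item the inequality $\gen(\tW_T,S)^2\le 2R^2I(\tW_T;S)/n$, where $I$ is the mutual
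 information, which rests on the Donsker--Varadhan formula;
 \item a bound on $I(\tW_T;S)$ by a sum of conditional terms, obtained from the data-processing
 inequality and the chain rule (Lemma~6 of \citeauthor{WM22});
 \item a bound on each of these terms, using an inequality for the relative entropy between
 Gaussian mixtures (Lemma~4 of \citeauthor{NDHR21}, together with the second run of SGD;
 Lemmas~3 and~4 of \citeauthor{WM22}).
\end{enumerate}
Adapting the Langevin argument in Appendix~B of \citet{NDHR21} to the perturbed path would also
require all three.

The first step creates the need for the other two. Forming $I(\tW_T;S)$ averages out the
intermediate iterates and the randomness of the algorithm, and the data-processing and mixture
inequalities then serve to undo this averaging. We hold the run fixed instead, so that the only
densities in sight are explicit Gaussians. The second and third steps give way to a change of
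variables and the expansion of a square. Of the first step we keep only Jensen's inequality and
the choice of $\lambda$.

\section{Analysis}\label{sec:analysis}
Let $\eps_t\sim\N(0,\sigma_t^2I)$ be independent of each other and of the run, and let
$\varphi_t$ be the density of $\eps_t$. Define
\[
 \tW_t=W_t+\eps_1+\dots+\eps_{t-1},\qquad
 U_t=\eta_t\bigl(\bg(\tW_t)-G_t\bigr),\qquad
 K=\sum_t\frac{\bEE{\norm{U_t}^2}}{\sigma_t^2}.
\]
The difference $\tW_t-W_t$ has law $\N(0,\sigma_{1:t}^2I)$ and is independent of the run and of
$S'$. Hence, by the definition of $\Delta$,
\begin{equation}\label{eq:split}
 \gen(W_T,S)=\gen(\tW_T,S)
 +\bEE{\Delta_{\sigma_{1:T}}(W_T,S')-\Delta_{\sigma_{1:T}}(W_T,S)}.
\end{equation}
Likewise, adding and subtracting $\bg(W_t)$ in $U_t$ and using
$\norm{a+b}^2\le2\norm a^2+2\norm b^2$ gives
\begin{equation}\label{eq:K}
 K\le2\sum_t\frac{\eta_t^2}{\sigma_t^2}\bEE{\Gamma_{\sigma_{1:t}}(W_t)+V_t(W_t)}.
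\end{equation}
Theorem~\ref{thm:main} is trivial if this sum is infinite. Otherwise it follows from
\eqref{eq:split}, \eqref{eq:K} and the next statement.

\begin{theorem}\label{thm:perturbed}
If $K<\infty$, then $\gen(\tW_T,S)^2\le R^2K/n$.
\end{theorem}

\begin{proof}
Consider the weight
\[
 M=\prod_t\frac{\varphi_t\bigl(\tW_{t+1}-\tW_t+\eta_t\bg(\tW_t)\bigr)}{\varphi_t(\eps_t)}
  =\prod_t\frac{\varphi_t(\eps_t+U_t)}{\varphi_t(\eps_t)},
\]
where the two forms agree by~\eqref{eq:sgd}. We use each of them once.

With the run held fixed, taking the expectation over the perturbations means integrating against
$\prod_t\varphi_t(\eps_t)$, which cancels the denominator of $M$. In the remaining Lebesgue
integral, substitute $x_t=W_t+\eps_1+\dots+\eps_{t-1}$ for $t=2,\dots,T$. This map takes partial
sums and then translates by a fixed vector, so it is a bijection with Jacobian one. Writing
$x_1=W_1$, we get for every $\lambda\in\real$
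\begin{equation}\label{eq:identity}
 \bEE{Me^{\lambda F(\tW_T,S)}}
 =\EE{\int e^{\lambda F(x_T,S)}\prod_t\varphi_t\bigl(x_{t+1}-x_t+\eta_t\bg(x_t)\bigr)
 \,\dd x_2\cdots\dd x_T}.
\end{equation}
The only random variables left on the right are $S$ and $W_1$, and they are independent. By
Tonelli's theorem we may average over $S$ first, with $x_T$ fixed, and apply~\eqref{eq:subg}. The
product that remains has integral one, as is seen by integrating over $x_T,x_{T-1},\dots,x_2$ in
this order. Therefore
\begin{equation}\label{eq:moment}
 \bEE{Me^{\lambda F(\tW_T,S)}}\le e^{\lambda^2R^2/(2n)}.
\end{equation}

Next, $U_t$ is a function of the run and of $\eps_1,\dots,\eps_{t-1}$, so it is independent of
the centered vector $\eps_t$. The second form of $M$ thus gives
\[
 \EE{\log M}
 =-\sum_t\frac{\bEE{\norm{U_t}^2+2\langle U_t,\eps_t\rangle}}{2\sigma_t^2}=-\frac K2 .
\]
Taking logarithms in~\eqref{eq:moment} and applying Jensen's inequality,\footnote{Both terms are
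integrable. For $\log M$ this follows from $K<\infty$. For $X=F(\tW_T,S)$ it then follows
from~\eqref{eq:moment} with $\lambda=\pm1$, because $u\le e^u$ gives
$|X|+\log M\le M(e^X+e^{-X})$.} we obtain
\[
 \lambda\,\gen(\tW_T,S)-\frac K2\le\frac{\lambda^2R^2}{2n}.
\]
The choice $\lambda=n\,\gen(\tW_T,S)/R^2$ completes the proof.
\end{proof}

\section{Extensions}
The longer proofs yield some results besides Theorem~\ref{thm:main}. We check here that the short
proof yields them too. Nothing in this section is needed for the main theorem.

\subsection{The mutual-information bound}
Let $p(w|s)$ be the density of $\tW_T$ given $S=s$. It is positive and bounded, being a Gaussian
convolution. Put $h(w,s)=\log\bigl(p(w|s)/\EE{p(w|S)}\bigr)$, so that
$I(\tW_T;S)=\bEE{h(\tW_T,S)}$ and $\bEE{e^{h(w,S)}}=1$ for every $w$. With $h$ in place of
$\lambda F$, the identity~\eqref{eq:identity} shows that $\bEE{Me^{h(\tW_T,S)}}=1$. Jensen's
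inequality and~\eqref{eq:K} then give
\[
 I(\tW_T;S)\le\frac K2
 \le\sum_t\frac{\eta_t^2}{\sigma_t^2}\bEE{\Gamma_{\sigma_{1:t}}(W_t)+V_t(W_t)},
\]
which implies Theorem~5 of \citet{NDHR21} with half the constant.

\subsection{Geometry-aware and logarithmic guarantees}
The derivation of~\eqref{eq:moment} did not use the Gaussian form of the densities, so other
choices are available.

\begin{proposition}\label{prop:general}
Let the independent perturbations $\eps_t$ have arbitrary positive densities $\varphi_t$. For
each $t$ and $x\in\real^d$, let $q_t(\cdot|x)$ be a fixed positive probability density, and put
$M=\prod_tq_t(\tW_{t+1}|\tW_t)/\varphi_t(\eps_t)$. If $\log M$ is integrable, then
\[
 \gen(\tW_T,S)^2\le\frac{2R^2}{n}\,\EE{-\log M}.
\]
\end{proposition}

\begin{proof}
The product in~\eqref{eq:identity} becomes $\prod_tq_t(x_{t+1}|x_t)$, which again has integral
one. So~\eqref{eq:moment} holds, and we conclude by Jensen's inequality with the same choice of
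$\lambda$.
\end{proof}

\paragraph{General covariances.} Take $\eps_t\sim\N(0,\Sigma_t)$ with $\Sigma_t$ positive
definite, and let $q_t(\cdot|x)$ be the density of $\N(x-\eta_t\bg(x),\Sigma_t)$. Then
$\EE{-\log M}=\frac12\sum_t\bEE{U_t^\top\Sigma_t^{-1}U_t}$. Splitting $U_t$ as in~\eqref{eq:K}
and returning to $W_T$ as in~\eqref{eq:split} proves Theorem~7 of \citet{NDHR21}, again with $2$
in place of $4$.

\paragraph{Logarithmic bounds.} Return to $\eps_t\sim\N(0,\sigma_t^2I)$. Fix functions
$m_t:\real^d\to\real^d$ such that $G_t-m_t(\tW_t)$ is square integrable, and set
\[
 v_t(x)=\bEE{\norm{G_t-m_t(x)}^2\bigm|\tW_t=x},\qquad
 \tau_t^2(x)=\sigma_t^2+\eta_t^2v_t(x)/d .
\]
Let $q_t(\cdot|x)$ be the density of $\N(x-\eta_tm_t(x),\tau_t^2(x)I)$. The $t$-th term of
$-\log M$ is
\[
 \frac d2\log\frac{\tau_t^2(\tW_t)}{\sigma_t^2}
 +\frac{\norm{\eps_t+\eta_t(m_t(\tW_t)-G_t)}^2}{2\tau_t^2(\tW_t)}
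 -\frac{\norm{\eps_t}^2}{2\sigma_t^2}.
\]
Given $\tW_t$, each of the last two fractions has mean $d/2$. Proposition~\ref{prop:general}
therefore yields
\[
 \gen(\tW_T,S)^2\le\frac{R^2d}{n}\sum_t
 \EE{\log\left(1+\frac{\eta_t^2v_t(\tW_t)}{d\sigma_t^2}\right)}.
\]
This is the bound provided by Lemmas~4 and~6 of \citet{WM22}, who obtain their logarithmic
guarantees from it by particular choices of the centering $m_t$.

\section{Discussion}
The proof separates the roles of the assumptions. The inequality~\eqref{eq:moment}, with $M$ in
its first form, holds for any random path whose starting point is independent of the data. The
update rule matters only in computing $\EE{\log M}$, where the variance and sensitivity terms
appear as the two parts of the single error $\bg(\tW_t)-G_t$. This is why multiple passes and
random minibatch schedules need no separate treatment.

It also shows where the restrictions come from. The numerator of $M$ must not depend on the data
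except through the perturbed path, which is the reason for fixing $\eta_t$ and $\sigma_t$ in
advance and for evaluating $\bg$ at $\tW_t$ rather than at $W_t$. The limitations of the theorem
itself remain: a simpler proof does not tell us when SGD follows a path along which the three
local quantities are small.

\end{document}
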